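# Separating Collusion from Competence in Crowdsourcing: Sharp Thresholds in the Number of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Workers may agree because they are competent or because they collude. Song, Liu, and Zhang (2021) introduced a model in which coalitions change from task to task, and analyzed it under the assumption that its parameters are identifiable. We ask when the workers' confusion matrices can be identified if all that is known about a coalition is that its members submit the same label. For a large crowd with generic Dawid-Skene confusion matrices, the answer depends only on the number of labels. With two or three labels, identification fails for every collusion strategy of full support. With four labels, it succeeds for almost every strategy, but a tuned strategy can defeat it. With five or more labels, it succeeds against every strategy that leaves some chance of a collusion-free task in each class. No trusted worker, honest majority, or sparsity is needed. More generally, with $K$ classes and $C$ labels, identification holds for almost every strategy if and only if $K<(C-1)!$. We also give a consistent estimator and show that the number of tasks required grows exponentially with the number of workers per task.

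**Keywords:** collusion, crowdsourcing, Dawid-Skene model, identifiability, latent class model

## 1. Introduction

The Dawid-Skene (DS) model learns the abilities of workers from their agreement on common tasks (Dawid and Skene, 1979). It relies on workers being independent given the true label. Joint submissions, plagiarism, and duplicate accounts violate this assumption in the same way, by making several workers give one label (Chen et al., 2018).

Song et al. (2021) proposed the PROCAP method for this situation. In their model a worker may have different partners on different tasks, so there need not be any worker who is always honest. They make two assumptions. The *colluding assumption* says that workers who collude on a task agree on it. The *non-colluding assumption* says that two workers who do not collude with each other follow their own confusion matrices. They point out that the second may be only an approximation, since either worker can collude with somebody else. Their consistency results also take identifiability as a hypothesis.

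This raises a basic question: **does the colluding assumption alone allow competence to be separated from collusion?** One might expect not, because the collusion strategy has more free parameters than the distribution of the labels.

We show that the answer is decided by the number of alternatives offered to the workers. A worker whose label is given by nobody else has certainly worked alone. If the rest of a panel agrees on one of $C$ labels, such dissenters can share out the other labels in up to $(C-1)!$ ways. The colluders affect the probabilities of these outcomes through only one weight per class. This suggests the threshold $K<(C-1)!$, and we prove that it is exact for global identifiability. We then treat colluders who choose their strategy in order to deceive. In the DS model, defeating them takes exactly one more label.

Sections 2 and 3 define the model. Sections 4 and 5 state the results on identifiability and estimation, and Section 6 draws consequences for inference. Earlier work is discussed in Section 7 and open problems in Section 8. All proofs are in the appendices.

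## 2. Setup

There are $W$ workers, $K$ classes, and a set of labels $\mathcal C=\{1,\dots,C\}$ with $C\ge2$. The class $Y$ of a task has distribution $m$. When working alone on a task of class $y$, worker $i$ gives label $c$ with probability $a_i(y,c)$. All entries of $m$ and of the confusion matrices $a=(a_1,\dots,a_W)$ are positive. The General DS model is the case $K=C$.

Each task is given to a *panel* $Q$ of workers, and tasks are independent. We fix a family of panels, each with more than $C$ members, such that any $C-2$ workers belong to a common panel. One example is the design in which all workers label all tasks. Another uses all panels of size $C+1$.

Each $a_i$ has $d=K(C-1)$ free entries, obtained by omitting any one column. We call $a$ *generic* if these $dW$ numbers are algebraically independent over $\mathbb Q$. This holds for Lebesgue-almost every $a$.

## 3. Collusion and Dissent

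### 3.1 The Joint Collusion Model

On each task, the panel splits into coalitions of size at least two and a set $S$ of workers who answer alone. Each coalition submits one label. We record this as a *plan* $(S,\ell)$, where $\ell:Q\setminus S\to\mathcal C$ takes no value exactly once.

The plan is drawn from an unknown distribution $q_Q(S,\ell\mid y)$. Given the class and the plan, the workers in $S$ answer independently according to their confusion matrices. Thus coalitions may copy a leader, guess, or lie. They may also know the true class and coordinate with other coalitions.

We call $q=(q_Q)$ a *strategy*. Our only requirement is that, for each panel and class, the plan with $S=Q$ has positive probability, however small. A strategy is *interior* if every plan has positive probability.

Let $P_Q$ be the resulting distribution of the labels of $Q$. We say that $a$ is *identifiable* at $\theta=(a,m,q)$ if every $(a',m',q')$ that gives the same distributions $P_Q$ has $a'=a$, up to one permutation of the classes common to all workers.

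### 3.2 The Labels of Dissenters

For a set $R$ of workers, a set $G$ of labels, and vectors $x=(x_i)_{i\in R}$, define the vector
$$v^{R,G}(x)=\Big(\prod_{i\in R}x_i(\sigma(i))\Big)_{\sigma:R\to G\ \text{injective}} .$$
Write $v_y^{R,G}$ when $x_i=a_i(y,\cdot)$, and let $V^{R,G}$ be the span of these $K$ vectors. Primes denote the same objects for $a'$. We drop superscripts when they are clear.

A worker *dissents* if nobody else on the panel gives the same label. For a plan $(R,\ell)$, the *cell* $(R,\ell)$ consists of the responses in which $R$ is the set of dissenters and the others answer $\ell$. The cells partition all responses. The responses in a cell correspond to the injections of $R$ into the set $G$ of labels unused by $\ell$.

Every dissenter has worked alone, so the restriction of $P_Q$ to this cell is
$$\sum_y w_{R,\ell}(y)\,v_y^{R,G}, \tag{1}$$
where
$$w_{R,\ell}(y)=\sum_{S\supseteq R} m_y\,q_Q(S,\ell|_{Q\setminus S}\mid y)\prod_{i\in S\setminus R}a_i(y,\ell(i))>0 . \tag{2}$$
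Pairs $(S,\ell|_{Q\setminus S})$ that are not plans contribute zero.

Put $G_l=\mathcal C\setminus\{l\}$, and suppose that two parameters give the same distributions. Taking $\ell\equiv l$ shows that, for every $l$ and every $R$ with $|R|\le C-2$, there are positive vectors $w,w'$ with
$$\sum_y w(y)\,v_y^{R,G_l}=\sum_y w'(y)\,v_y'^{\,R,G_l}. \tag{3}$$
Our identifiability proofs use only these equations.

## 4. Identifiability Properties

The first theorem settles the question for typical strategies.

**Theorem 1 (Factorial threshold)** *Let $a$ be generic and let $m$ be arbitrary.*

*(a) Suppose $K\ge(C-1)!$ and $q$ is interior. For every $a'$ sufficiently close to $a$, there is an interior $q'$ such that $(a',m,q')$ and $(a,m,q)$ give the same distributions.*

*(b) Suppose $K<(C-1)!$ and $W\ge4KC^3\max(K,C)$. Then $a$ is identifiable for Lebesgue-almost every $q$.*

In case (a), a whole neighborhood of $a$ fits the data exactly, even when $m$ is known and however large the crowd is. For the DS model, $C<(C-1)!$ holds precisely when $C\ge4$.

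Part (b) leaves a null set of strategies that colluders could choose deliberately. The next theorem removes it.

**Theorem 2 (Five labels defeat every strategy)** *Let $K=C\ge5$ and $W\ge C^5/2$. If $a$ is generic, then it is identifiable for every $m$ and every strategy $q$.*

The strategy may be chosen with full knowledge of $a$, and every pair of workers may collude on almost all tasks. With four labels the corresponding statement is false.

**Theorem 3 (An attack with four labels)** *Let $K=C=4$. Consider a Homogeneous DS crowd, $a_j(y,c)\propto\rho_j^{I(y=c)}$, with distinct $\rho_j>1$. The following holds for every $a$ in a neighborhood of it and every $m$. Choose positive numbers $t_1,t_2,t_3<1<t_4$. Obtain $a'$ from $a$ by multiplying $a_1(y,4)$ by $t_y$ and renormalizing the rows of $a_1$. Then there are interior strategies $q,q'$ such that $(a,m,q)$ and $(a',m,q')$ give the same distributions.*

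The crowd can therefore make an ordinary worker indistinguishable from an almost perfect detector of one class. Table 1 collects the conclusions.

| Number of labels | Almost every strategy | Every strategy |
|---|---|---|
| 2 or 3 | not identifiable | not identifiable |
| 4 | identifiable | fails on an open set of crowds |
| 5 or more | identifiable | identifiable |

Table 1: Identifiability of generic DS confusion matrices in a large crowd.

The bounds on $W$ are not optimized. The proofs give $W\ge816$ for four labels and $W\ge652$ for five.

## 5. Asymptotic Properties

For small $\epsilon>0$, let $\Theta_\epsilon$ consist of the parameters for which all entries of $a$ and $m$, and all probabilities of the plans with $S=Q$, are at least $\epsilon$. Suppose each panel labels $T$ tasks. Let $\hat\theta\in\Theta_\epsilon$ minimize the Euclidean distance between $(P_Q)_Q$ and the empirical distributions.

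**Theorem 4 (Consistency)** *If $a$ is identifiable at the true $\theta\in\Theta_\epsilon$, then $\hat a\to a$ almost surely, up to a permutation of the classes. Under the conditions on $K,C,W$ in Theorem 1(b), the error is $O_p(T^{-1/2})$ for almost every $\theta\in\Theta_\epsilon$.*

Dissent becomes rare on large panels, and no estimator can avoid the resulting cost.

**Theorem 5 (Cost of large panels)** *Suppose all panels have size $k$ and all entries of $a$ are at least $\epsilon$. For every $a'$ there is a strategy $q'$ with the following property. The labels of $T$ tasks in total from $(a',m,q')$ are within total variation distance $Tk(1-\epsilon)^{k-1}$ of those from the collusion-free crowd $(a,m)$.*

A requester who fears unrestricted collusion should therefore use many small panels.

## 6. Ground Truth Inference and Collusion Detection

Suppose a generic $a$ has been identified. On any cell with at least $K$ responses, the vectors in (1) are linearly independent by Lemma 6 below. The weights are then determined, and so is the exact posterior of the class, which is proportional to $w_{R,\ell}(y)v_y(\sigma)$.

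Similarly, let $K=C$ and give additional tasks to workers $i$ and $j$ alone. Their disagreements determine the weights of the cell with $R=\{i,j\}$. These weights sum to $1-H_{i,j}$, where $H_{i,j}$ is the probability that the two collude on such a task.

Not everything can be recovered. Probability can be moved between classes within a unanimous plan without changing the data, so $m$ is in general not identifiable. Nor can a unanimous coalition of four be told apart from two coalitions of two.

## 7. Related Work

The idea of relying on disagreements comes from the profile likelihood of Song et al. (2021). It has an older counterpart in quasi-independence models of rater agreement (Agresti, 1992). We apply it to whole panels, which makes the non-colluding assumption unnecessary.

Guarantees against arbitrary adversaries use a fixed set of honest workers. Kleindessner and Awasthi (2018) and Ma and Olshevsky (2020) need an honest majority under the one-coin model. Traganitis and Giannakis (2021) treat the General DS model with more than $C^2$ honest workers and some side information. Their adversaries need not duplicate labels, so those models and ours are not nested. In ours, the set of always-honest workers may be empty. Other studies impose a fixed dependence structure, such as groups (Jaffe et al., 2016; Bowers and Culpepper, 2022) or an Ising model (Balasubramanian et al., 2026). We know of no earlier identifiability result for unrestricted coalitions that vary across tasks.

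Identifiability of latent class models is usually derived from Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). Equation (1) contains only the tensor entries with distinct indices, and with four or five labels no complete subarray is large enough for that theorem. Guo et al. (2021) decompose a symmetric third-order tensor from such entries when its rank is below half its dimension. Here the rank is at least the dimension in the DS case, and the weights change from one tensor to the next. Closely related toric varieties are studied by Alexandr et al. (2023).

Lemma 7 plays the role of the trisecant lemma, which says that the span of a few general points of a variety contains no other point of it (Chiantini and Ciliberto, 2002; Domanov and De Lathauwer, 2016). That lemma requires large codimension, whereas for four labels our variety is a hypersurface. We instead combine several spans that share a worker. The differentiation step follows the classical argument of Terracini, and the dimension count in Appendix B.3 is in the spirit of Kleiman (1974).

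## 8. Conclusions and Future Work

The fact that colluders agree is enough to recover the abilities of a large generic DS crowd, provided there are enough alternatives. Four labels are necessary and sufficient against typical strategies, and five against all strategies.

Several problems remain. First, the smallest sufficient crowd is probably far below our bounds. Second, our estimator is not claimed to be computationally efficient, and we have not tested it on data. Third, the positive results do not cover non-generic submodels such as the Homogeneous DS model, and the negative results allow coalition formation to depend on the class. Finally, we have not determined the threshold against all strategies when $K\ne C$. The proofs of Theorems 2 and 3 suggest $K\le(C-2)!$.

## Appendix A. Two Lemmas

Throughout this appendix $a$ is generic. The symbol $\circ$ denotes the entrywise product. Worker $i$ is *free* over a field $F\subset\mathbb R$ if the $d$ free entries of $a_i$ are algebraically independent over $F$.

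**Lemma 6**

*(i) If there are $N$ injections $R\to G$, then any $\min(K,N)$ of the vectors $v_y^{R,G}$ are linearly independent. In particular, distinct rows of $a_i$ are not proportional on any two labels.*

*(ii) If $|R|<|G|$, $x$ is positive, and $v^{R,G}(x)\propto v_y^{R,G}$, then $x_i\propto a_i(y,\cdot)$ on $G$ for all $i\in R$.*

*(iii) If $F$ is an extension of $\mathbb Q(a_j:j\in B)$ of transcendence degree at most $t$, then at most $t$ workers outside $B$ fail to be free over $F$.*

**Proof.** (i) The coordinates of $v(x)$ are distinct monomials, so these vectors span $\mathbb R^N$ as $x$ ranges over positive vectors. Normalizing the $x_i$ only rescales $v(x)$. Hence a suitable minor is a nonzero rational polynomial in the free entries.

(ii) For any worker and any two labels in $G$, there are two injections that give the worker these labels and agree elsewhere. Take the ratio of the corresponding coordinates.

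(iii) If $t+1$ workers failed, their $(t+1)d$ free entries would have transcendence degree at most $t+(t+1)(d-1)$ over $\mathbb Q(a_j:j\in B)$. This contradicts genericity. ∎

**Lemma 7 (No additional class)** *Let $G\subsetneq\mathcal C$ have $n\ge3$ elements. Let $1\le p\le n-2$ and $K<N:=n!/(n-p-1)!$. Let $J_1,\dots,J_{n+1}$ be disjoint sets of $p$ workers, let $i$ be another worker, and put $R_s=J_s\cup\{i\}$. Suppose positive vectors $x_j\in\mathbb R^G$ satisfy*
$$v^{R_s,G}(x)\in V^{R_s,G}\qquad(s=1,\dots,n+1).$$
*Suppose also that $i$ is free over a field $F$ containing the entries of $a_j$ and $x_j$ for all $j\in\bigcup_sJ_s$. Then there is one class $y$ such that $x_j\propto a_j(y,\cdot)$ on $G$ for all $j\in\bigcup_sR_s$.*

**Proof.** All rows are restricted to $G$. Since $G\ne\mathcal C$, their entries are algebraically independent. Given $\lambda_s\perp V^{R_s,G}$, define $g_{s,y}\in\mathbb R^G$ by
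$$g_{s,y}(c)=\sum_{\sigma:\,\sigma(i)=c}\lambda_s(\sigma)\prod_{j\in J_s}a_j(y,\sigma(j)).$$
Then $g_{s,y}\perp a_i(y,\cdot)$. Let $\Lambda_y=\{\beta\in\mathbb R^{n+1}:\sum_s\beta_sg_{s,y}=0\}$.

Call a two-dimensional subspace $\Lambda\subset\mathbb R^{n+1}$ *uniform* if each of its nonzero vectors has at most one zero coordinate. The first four coordinates are then pairwise non-proportional linear forms on $\Lambda$. Their cross-ratio $\chi(\Lambda)$ is unchanged when the coordinates are rescaled.

*Step 1: The $\lambda_s$ can be chosen so that all $\Lambda_y$ are uniform and have distinct cross-ratios.*

We first find one configuration of complex rows with this property, with every $\lambda_s=\mathbf 1$ and with $v_1^{R_s},\dots,v_K^{R_s}$ independent for each $s$.

For a set $J$ of $p$ workers, write the polynomial $f(z)=\langle\mathbf 1,v^{J\cup\{i\},G}(z)\rangle$ as $\langle z_i,g(z_J)\rangle$. The component $g_c$ is nonzero and involves no variable with label $c$. The components therefore have no common factor, and $f$ is irreducible.

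Let $X=\{f=0\}$. A linear functional that vanishes on $v(X)$ gives a multiple of $f$ of the same degree, so it is proportional to $\mathbf 1$. Hence $v(X)$ spans a space of dimension $N-1\ge K$. The $K$-tuples with independent images under $v$ thus form a dense open subset of the irreducible variety $X^K$.

The map $g$ is onto $\mathbb C^n$. Indeed, setting all but one of its arguments to $\mathbf 1$ leaves a nonzero multiple of the invertible matrix $\mathbf 1\mathbf 1^{\top}-I$. So $z\mapsto(z_i,g(z_J))$ maps $X$ onto $X_0=\{(u,g):\langle u,g\rangle=0\}$. By Chevalley's theorem, the image of the independent $K$-tuples contains a nonempty Zariski-open set $O\subset X_0^K$.

Fix the components $u_1,\dots,u_K$ of a point of $O$ as the rows of worker $i$. They are nonzero by independence. The attainable tuples $(g_y)_y$ then contain a dense open subset of $\prod_yu_y^\perp$. Choose $n+1$ general points of this subset, one for each $J_s$. The relations among $n+1$ general vectors of an $(n-1)$-dimensional space form a general plane. This gives the required configuration.

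For other rows, define $\lambda_s$ by keeping $N-K$ coordinates equal to one and solving $\lambda_s\perp V^{R_s,G}$ for the rest, using a minor that is nonzero at this configuration. This is a rational function over $\mathbb Q$. Uniformity and distinctness of the cross-ratios are Zariski-open conditions over $\mathbb Q$. They hold at one point, so they hold at the generic point $a$.

*Step 2: Differentiation.* Write
$$v^{R_s,G}(x)=\sum_y\mu_{s,y}\,v_y^{R_s,G}. \tag{4}$$
Define $g_{s,0}$ and $\Lambda_0$ as above, with $x_j$ in place of $a_j(y,\cdot)$. By (4), $g_{s,0}\perp x_i$, so $\dim\Lambda_0\ge2$.

Fix $y$ and $c\in G$. Since $i$ is free, there is a derivation $D$ of $\mathbb R$ that vanishes on $F$, sends $a_i(y,c)$ to one, and vanishes on the other entries of $a_i$ with labels in $G$. Apply $D$ to (4) and pair the result with $\lambda_s$. The terms containing $D\mu_{s,y'}$ vanish, leaving
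$$\langle g_{s,0},Dx_i\rangle=\mu_{s,y}\,g_{s,y}(c).$$
The vector $Dx_i$ does not depend on $s$. Writing $\mu_y=(\mu_{s,y})_s$, we obtain
$$\mu_y\circ\Lambda_0\subseteq\Lambda_y\quad\text{for all }y. \tag{5}$$

*Step 3: Only one class occurs.* For each $s$, some $\mu_{s,y}$ is nonzero. By (5), a nonzero vector of $\Lambda_0$ therefore has at most one zero coordinate. So $\Lambda_0$ is two-dimensional and uniform.

Suppose $\mu_{s,y}\neq0$. For $u\ne s$, take a nonzero $\beta\in\Lambda_0$ with $\beta_u=0$. Then $\mu_y\circ\beta$ is a nonzero vector of $\Lambda_y$, so it vanishes only at $u$. Two choices of $u$ show that $\mu_y$ has no zero coordinate. Thus equality holds in (5), and $\chi(\Lambda_y)=\chi(\Lambda_0)$.

By Step 1 this is possible for only one $y$. Lemma 6(ii) completes the proof. ∎

## Appendix B. Proof of Theorems 1–3

### B.1 Proof of Theorem 1(a)

Fix a panel and put $\omega_y=m_yq_Q(\cdot\mid y)$. When plans are ordered by decreasing $|S|$, the linear map $\omega\mapsto w$ in (2) is triangular with unit diagonal, and hence invertible.

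Since $|Q|>C$, every nonempty cell has $|G|\le C-1$ and contains at most $(C-1)!\le K$ responses. By Lemma 6(i) and (1), the linear map $\omega\mapsto P_Q$ is onto the space of all functions on responses.

Surjectivity persists for $a'$ near $a$, with a right inverse that is continuous in $a'$. So there is a positive $\omega'$ near $\omega$ that gives $P_Q$ under $a'$. Its total mass is one and its class totals are close to $m$. The unanimous plan $(\emptyset,\ell\equiv1)$ gives the same response in every class. Moving a little mass between classes within this plan makes the totals exactly $m$. Doing this for each panel gives $q'$. ∎

### B.2 Proof of Theorem 1(b)

If $C=3$, then $K=1$, and (3) with $|R|=1$ determines all ratios within each row. Assume from now on that $C\ge4$, and put $M=\max(K,C)$. We use Lemma 7 with $G=G_l$, $n=C-1$, and $p=C-3$, so that $N=(C-1)!$.

*Step 1: Most spans are determined.* For each set $R$ of $C-2$ workers, fix a panel containing it. Let $w^{R,l}$ be the weight vector of its cell $(R,\ell\equiv l)$.

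Among all the numbers $w^{R,l}(y)$, moving probability in class $y$ from a unanimous plan to the plan $(R,\ell\equiv l)$ changes only $w^{R,l}(y)$. So the affine map from $q$ to these numbers has full rank. For almost every $q$ they are therefore algebraically independent over $\mathbb Q(a)$. Fix such a $q$, and let $(a',m',q')$ give the same distributions.

Call $R$ *bad* if $V^{R,G_l}\ne V'^{R,G_l}$ for some $l$. Since $\dim V=K\ge\dim V'$, we then have $V\not\subseteq V'$. So (3) imposes a nontrivial linear equation on $w^{R,l}$ with coefficients in $\mathbb Q(a,a'_j:j\in R)$. Different sets $R$ involve different weights. Hence, for every set $B$ of workers,
$$\#\{\text{bad }R\subseteq B\}\le\operatorname{trdeg}_{\mathbb Q(a)}\mathbb Q(a,a'_j:j\in B). \tag{6}$$

In particular there are at most $dW$ bad sets, each with at least two members. Keep each worker independently with probability $1/(2d)$, and then delete one member of each surviving bad set. On average at least $W/(4d)>C^2M$ workers remain. So some set $B$ of more than $C^2M$ workers contains no bad set.

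*Step 2: The workers in $B$.* Choose $C$ disjoint subsets of $B$ of size $C-3$, with union $J$. Fix a class $y'$ and put $x_j=a'_j(y',\cdot)$. Let $F=\mathbb Q(a_j,x_j:j\in J)$.

By Lemma 6(iii), at most $(C-1)|J|$ workers outside $J$ fail to be free over $F$. Since $|B|>C|J|$, some $i\in B\setminus J$ is free. For each $l$, Lemma 7 gives a class $y$ with $x_j\propto a_j(y,\cdot)$ on $G_l$ for all $j\in J$.

Any two sets $G_l$ share at least two labels, so $y$ does not depend on $l$. Rows sum to one, so $x_j=a_j(y,\cdot)$. Varying $J$ while keeping one worker fixed extends this to all of $B$ with the same $y$. The map $y'\mapsto y$ is injective because $\dim V'=K$ on sets that are not bad. After relabeling, $a'_j=a_j$ for all $j\in B$.

*Step 3: The other workers.* Let $i\notin B$. By (6), the set $B\cup\{i\}$ contains at most $d$ bad sets. Since $(d+C)(C-3)\le C^2M$, there are $d+C$ disjoint subsets of $B$ of size $C-3$. At least $C$ of them do not form a bad set with $i$. Apply Lemma 7 to these with $F=\mathbb Q(a_j:j\in B)$, for every class and every $l$. This gives $a'_i=a_i$. ∎

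### B.3 Proof of Theorem 2

Let $(a',m',q')$ give the same distributions as $(a,m,q)$. For a pair $R_0$ of workers and distinct labels $l,c$, let $U_{lc}$ be the matrix with columns $v_y^{R_0,\mathcal C\setminus\{l,c\}}$. It is injective by Lemma 6(i), because $(C-2)(C-3)>C$.

Let $i$ be a third worker, and let $\alpha_c=a_i(\cdot,c)$. Restricting (3) for $R_0\cup\{i\}$ to the injections with $\sigma(i)=c$ gives
$$U_{lc}(w\circ\alpha_c)=U'_{lc}(w'\circ\alpha'_c)\qquad(c\in G_l). \tag{7}$$
The positive vectors $w,w'$ depend on $R_0$, $i$, and $l$, but not on $c$.

**Lemma 8** *Suppose there are a set $R$ of three workers, a set $\Gamma$ of $C-2$ labels, and a map $\pi$ on the classes such that $a'_j(y,\cdot)\propto a_j(\pi(y),\cdot)$ on $\Gamma$ for all $j\in R$ and all $y$. Then $a'=a$ up to a permutation of the classes.*

**Proof.** The vectors $v_y^{R,\Gamma}$ are independent, since $(C-2)(C-3)(C-4)\ge C$. Take $c\notin\Gamma$ and consider (3) with $G_l=\Gamma\cup\{c\}$.

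Restrict it first to injections into $\Gamma$. As $w$ is positive, $\pi$ is onto, so we may relabel to make it the identity. Write $a'_j(y,\cdot)=\gamma_j(y)a_j(y,\cdot)$ on $\Gamma$. The same restriction gives $w(y)=w'(y)\prod_{j\in R}\gamma_j(y)$.

Now restrict to injections with $\sigma(j)=c$. By injectivity of $U_{lc}$ for the pair $R\setminus\{j\}$, we get $a'_j(y,c)=\gamma_j(y)a_j(y,c)$. This holds for both labels $c\notin\Gamma$, so $a'_j=a_j$ for $j\in R$.

Finally, take $R_0\subset R$ and any other worker $i$. Then $U'_{lc}=U_{lc}$, and (7) shows that corresponding rows of $a_i$ and $a'_i$ are proportional on every $G_l$. Hence they are equal. ∎

Call a pair $R_0$ *tight* on a set $\Gamma$ of $C-2$ labels if $V'^{R_0,\Gamma}\subseteq V^{R_0,\Gamma}$.

**Case 1: Every pair is tight on some $\Gamma$.** Take a set $B$ of $\binom C2(C-2)+1$ workers. Since $W>(d+1)|B|$, Lemma 6(iii) gives a worker $i$ that is free over $\mathbb Q(a_j,a'_j:j\in B)$. By the pigeonhole principle, $C-1$ of the pairs $\{i,j\}$ with $j\in B$ are tight on the same $\Gamma$. Apply Lemma 7, with $n=C-2$ and $p=1$, to each class of $a'$. This gives the hypothesis of Lemma 8.

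**Case 2: Some pair $R_0$ is tight on no $\Gamma$.** Let $F=\mathbb Q(a_j,a'_j:j\in R_0)$, and choose $i$ free over $F$ by Lemma 6(iii).

*Step 1: A dimension count.* Fix $l$. For $c\in G_l$, put
$$Z_c=\{b\in\mathbb R^C:U_{lc}b\in\operatorname{range}U'_{lc}\}.$$
This subspace is defined over $F$. As the pair is not tight,
$$\dim Z_c\le\operatorname{rank}U'_{lc}-1\le C-1.$$

Let $w$ be any positive vector with $b_c:=w\circ\alpha_c\in Z_c$ for all $c\in G_l$. The vector in (7) is one. Let $E_l$ be the field generated over $F$ by the ratios $\alpha_c(y)/\alpha_{c'}(y)$ with $c,c'\in G_l$. Let $E\supseteq E_l$ be the field generated over $F$ by all ratios of entries of the tuple $(b_c)_c$. Then
$$C(C-2)=\operatorname{trdeg}_FE_l\le\operatorname{trdeg}_FE\le\sum_{c\in G_l}\dim Z_c-1\le(C-1)^2-1 .$$
The two ends are equal, which has three consequences.

1. Each $Z_c$ is a hyperplane, and each $U'_{lc}$ is injective.
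2. A homogeneous polynomial over $F$ that vanishes at $(b_c)_c$ vanishes on all of $\bigoplus_cZ_c$.
3. $E$ is algebraic over $E_l$.

For a fixed $c_0\in G_l$, the conditions on $w$ are linear equations in $b_{c_0}$ with coefficients in the countable field $E_l$. If their solution space had dimension at least two, some positive solution would have a ratio of coordinates that is transcendental over $E_l$. This contradicts the third consequence. The solution is thus unique up to scale, and $E=E_l$.

*Step 2: Ratios of entries of $a'_i$ are monomials.* Fix a class $y'$. For $b\in Z_c$, let $\phi_c(b)$ be coordinate $y'$ of the unique $b'$ with $U'_{lc}b'=U_{lc}b$. This is a linear form over $F$. By (7),
$$\frac{a'_i(y',c)}{a'_i(y',c')}=\frac{\phi_c(b_c)}{\phi_{c'}(b_{c'})}\in E_l . \tag{8}$$

The left side does not depend on $l$, so it lies in $E_l$ for every $l\notin\{c,c'\}$. The entries of the vectors $\alpha_{c''}/\alpha_{c'}$, $c''\ne c'$, are algebraically independent over $F$, and $E_l$ is generated by those with $c''\ne l$. The left side of (8) is therefore a rational function $f_{cc'}$ of $\alpha_c/\alpha_{c'}$ alone.

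For distinct labels, these functions satisfy the identity
$$f_{cc'}(r)\,f_{c'c''}(s)=f_{cc''}(r\circ s).$$
The divisor of $f_{cc''}$ on the torus $(\mathbb C^*)^C$ is then invariant under general translations, so it is empty. Each $f_{cc'}$ is thus a constant times a Laurent monomial $r^e=\prod_yr(y)^{e_y}$. By the same identity, the exponent $e\in\mathbb Z^C$ is common to all pairs of labels.

*Step 3: The monomial is a single coordinate.* Fix $l$ from now on. By (8) and the second consequence in Step 1, $\phi_c(b)=t_cb^e$ identically on $Z_c$, for constants $t_c\ne0$. Comparing degrees gives $\sum_ye_y=1$.

Suppose $e_{y_0}<0$. The hyperplane $Z_c$ contains a positive vector, so the coordinates are nonzero linear forms on it, and at most one pair of them is proportional. Since $\phi_c$ has no pole, there is a class $y_c\ne y_0$ whose coordinate is proportional to coordinate $y_0$ on $Z_c$, and $e_{y_c}\ge|e_{y_0}|$.

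If $y_c=y_{c'}=y$ for some $c\ne c'$, then
$$\frac{\alpha_c(y)\,\alpha_{c'}(y_0)}{\alpha_c(y_0)\,\alpha_{c'}(y)}\in F,$$
which is impossible because $i$ is free. So the $y_c$ run through all $C-1$ classes other than $y_0$. This gives $\sum_ye_y\ge(C-2)|e_{y_0}|>1$, a contradiction.

Hence $e$ is a unit vector. Restoring $y'$ to the notation, we have $\phi_{c,y'}(b)=t_{c,y'}\,b(\pi(y'))$ on $Z_c$ for some map $\pi$ on the classes.

*Step 4: The constants do not depend on the label.* Equation (7) holds for every worker $h\notin R_0$, with the same matrices. It follows that
$$a'_h(y',c)=\gamma_h(y')\,t_{c,y'}\,a_h(\pi(y'),c)\qquad(c\in G_l)$$
for some numbers $\gamma_h(y')$. Take a set $R$ of $C-2$ such workers, and restrict (3) to the bijections from $R$ onto $G_l\setminus\{c\}$. The result is
$$\sum_yw(y)\,v_y=\sum_{y'}\frac{\tau(y')}{t_{c,y'}}\,v_{\pi(y')},\qquad \tau(y')=w'(y')\prod_{h\in R}\gamma_h(y')\prod_{c'\in G_l}t_{c',y'} .$$
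The vectors $v_y$ are independent because $(C-2)!\ge C$. So $\pi$ is a bijection, and $t_{c,y'}=\tau(y')/w(\pi(y'))$ does not depend on $c$. Lemma 8 now applies. ∎

### B.4 Proof of Theorem 3

Write $a'_1(y,c)=a_1(y,c)\,t_y^{I(c=4)}/\nu_y$, where $\nu_y$ normalizes the row. We first show that every nonempty cell admits positive $w,w'$ with $\sum_yw(y)v_y=\sum_yw'(y)v'_y$.

If worker 1 is not in $R$, or label 4 is not in $G$, then $v'_y\propto v_y$ and the claim is clear. Otherwise put $w'(y)=\nu_yw(y)$. The coordinates with $\sigma(1)\ne4$ agree. The others agree if
$$\sum_yw(y)\,a_1(y,4)\,(t_y-1)\,u_y=0,\qquad u_y=v_y^{R\setminus\{1\},\,G\setminus\{4\}} .$$
It suffices that $u_4$ be a combination of $u_1,u_2,u_3$ with positive coefficients.

Since $|G|\le3$, these vectors have one or two coordinates, and the first case is trivial. In the second case, $G\setminus\{4\}=\{c,c'\}$ and $R\setminus\{1\}$ is $\{j\}$ or $\{j,j'\}$. For the Homogeneous DS crowd, the ratios of the two coordinates of $u_c,u_4,u_{c'}$ are $r,1,1/r$, where $r=\rho_j$ or $r=\rho_j/\rho_{j'}$. As $r\ne1$, the vector $u_4$ is interior to the cone generated by $u_c$ and $u_{c'}$. The third vector can therefore be given a small positive coefficient. These finitely many strict inequalities persist in a neighborhood, which proves the claim.

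Now fix a panel and go through the plans in order of decreasing $|R|$. For each plan take the pair $(w,w')$ just found, or any positive pair if its cell is empty. Multiply the pair by a constant so large that solving the triangular system (2) gives positive masses $\omega_y(R,\ell)$ under $a$ and $\omega'_y(R,\ell)$ under $a'$. By (1), the two resulting measures on responses are equal. In particular, $\omega$ and $\omega'$ have the same total mass.

Finally, add mass to the plan $(\emptyset,\ell\equiv1)$ in both until class $y$ has total mass $Am_y$, for a large common $A$. This adds the same amount to the same response on both sides. Dividing by $Am_y$ gives $q_Q$ and $q'_Q$. ∎

## Appendix C. Proof of Theorems 4 and 5

### C.1 Proof of Theorem 4

Let $\Phi(\theta)=(P_Q)_Q$, which is a polynomial map on the polytope $\Theta_\epsilon$. If $\hat P$ denotes the empirical distributions, then
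$$\|\Phi(\hat\theta)-\Phi(\theta)\|\le2\|\hat P-\Phi(\theta)\| .$$
The right side tends to zero almost surely and is $O_p(T^{-1/2})$. Compactness and identifiability give consistency.

For the rate we use three facts about semialgebraic sets (Bochnak et al., 1998). They are closed under projection. A nonempty semialgebraic set $S$ satisfies $\dim(\bar S\setminus S)<\dim S$. The domain of a semialgebraic map splits into finitely many semialgebraic $C^1$ manifolds, on each of which the map is $C^1$.

Let $\mathcal M=\Phi(\Theta_\epsilon)$. Its dimension $D$ is the generic rank of $\Phi$. Let $\mathcal M_0$ be the semialgebraic subset of points that determine $a$ up to permutation. By Theorem 1(b) and Fubini's theorem, $\Phi^{-1}(\mathcal M_0)$ has full measure. So $\mathcal M_0$ is dense in $\mathcal M$, and $\dim(\mathcal M\setminus\mathcal M_0)<D$.

The map on $\mathcal M_0$ that returns $a$, with the classes in lexicographic order, is semialgebraic. Thus, outside a closed semialgebraic set of dimension less than $D$, the set $\mathcal M$ locally coincides with a manifold on which this map is $C^1$, and hence locally Lipschitz. The preimage of the exceptional set is null, because $\Phi$ has rank $D$ almost everywhere. The rate follows. ∎

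### C.2 Proof of Theorem 5

Given the class, draw a virtual response from independent workers with confusion matrices $a$. If it has no dissenter, let the workers form coalitions according to their virtual labels and submit those labels. Otherwise let everybody work alone with $a'$. This defines a strategy $q'$.

The submitted and virtual responses can differ only if the virtual response has a dissenter. A given worker dissents with probability at most $(1-\epsilon)^{k-1}$. A union bound over workers and tasks completes the proof. ∎
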